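\documentclass[a4paper,10pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\bP}{\overline{\mathbb P}}
\newcommand{\G}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{\Large\bf An uncertainty principle for learning\\ minimal sufficient representations}
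\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A nonlinear sufficient dimension reduction should be exhaustive, keeping all information about the response, and unbiased, keeping nothing outside the central $\sigma$-algebra. We show that these requirements conflict in finite samples, and we determine the optimal compromise. In Gaussian regression on a Sobolev ball, the relevant information lost by a learned representation, multiplied by the irrelevant information it retains, is at best asymptotic to one quarter of Pinsker's minimax risk. For a Hilbert-valued response whose conditional law is $\beta$-H\"older in $p\geq2$ covariates, the analogous product of distances has exact order $n^{-\beta/(2\beta+p)}$. No completeness or rank condition is needed. In both settings the minimax total error is the square root of the regression risk. Adaptation to two smoothness levels $\beta<\gamma$ is possible if and only if $\gamma\leq3\beta+4\beta^2/p$. Random rounding attains the H\"older rates, and converts a conditional optimal transport fit with a known error rate into a consistent estimator of the central $\sigma$-algebra.
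\end{abstract}

\section{Introduction}

The target of nonlinear sufficient dimension reduction (SDR) is the central $\sigma$-algebra $\G$, the smallest sub-$\sigma$-algebra of $\sigma(X)$ for which
\[
Y\indep X\mid\G .
\]
In the terminology of Lee, Li and Chiaromonte (2013), a representation $R(X)$ is exhaustive if $\sigma(R(X))\supseteq\G$ and unbiased if $\sigma(R(X))\subseteq\G$. Each property alone is easy to obtain: the identity has the first and a constant has the second. The aim is to have both.

Kernel methods start from unbiasedness. Generalised sliced inverse regression is unbiased at the population level, and exhaustive if $\G$ is complete. Under finite-rank and source conditions, its eigenfunctions can be estimated at rates up to $n^{-1/4}$ (Li and Song, 2017), recently improved to nearly $n^{-1/3}$ (Choi, Tang and Li, 2026). These are rates for functions. They do not bound the information carried by the estimate, since uniformly close functions can generate very different $\sigma$-algebras.

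Generative methods start from exhaustiveness. Xu, Yu and Huang (2025) prove it for conditional stochastic interpolation. Zeng and Bura (2026) introduce SDR-COT, which is based on conditional optimal transport (COT) in Hilbert spaces, and prove consistency for linear reductions. They observe that their criterion cannot tell $\G$ from a larger $\sigma$-algebra. As an open direction, they ask for a nonlinear theory with a mechanism that enforces minimality and a suitable notion of convergence.

Their question leads to a more basic one: \emph{how nearly exhaustive and how nearly unbiased can one representation be, if it is learned from $n$ observations?} Let $Z$ be the code assigned to a new covariate $X$, possibly with added noise. The conditional mutual information $I(X;Y\mid Z)$ is the relevant information that $Z$ loses, and $I(X;Z\mid\G)$ is the irrelevant information that it retains. Both can be made zero when the law of $(X,Y)$ is known. We prove that, when the law has to be learned, reducing one forces the other up.

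Our first result is an exact law for Gaussian regression on a Sobolev ball of smoothness $\beta>1$ in dimension $p\geq2$. Let $v_n$ be Pinsker's minimax squared risk. Throughout the range in which the lost information is much larger than $v_n$ and tends to zero, the best attainable worst-case expectations satisfy
\begin{equation}\label{eq:intro}
\E I(X;Y\mid Z)\cdot\E I(X;Z\mid\G)=\bigl(\tfrac14+o(1)\bigr)v_n .
\end{equation}
The minimax value of their sum is asymptotic to $\sqrt{v_n}$ (Theorem~\ref{thm:exact}). The lower bound applies to every method, whatever its architecture, penalty or output dimension.

The second result gives the same law, up to constants, for arbitrary H\"older conditional laws of a Hilbert-valued response (Theorem~\ref{thm:frontier}). The errors are now measured by distances, and deterministic representations are optimal. In particular, an estimator that is exhaustive at the usual nonparametric rate cannot be uniformly asymptotically unbiased. The third result finds exactly when one estimator is optimal for two smoothness levels (Theorem~\ref{thm:adapt}). The fourth concerns COT. We supply a minimality step for SDR-COT (Corollary~\ref{cor:cot}), and show that the trade-off in the conditional Wasserstein distance does not depend on the response dimension, up to a logarithm, at every accuracy to which the conditional law can be estimated (Theorem~\ref{thm:wass}).

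Several ingredients come from other subjects. Information measures of sufficiency and minimality, and noisy encoders, belong to the information bottleneck literature (Tishby, Pereira and Bialek, 1999; Shamir, Sabato and Tishby, 2010). The bottleneck trades prediction against $I(X;Z)$ even when the law is known, whereas \eqref{eq:intro} is purely statistical. Randomly shifted rounding, and a product trade-off for estimating a mean, appear in replicable learning (Impagliazzo et al., 2022; Hopkins, Impagliazzo and Ye, 2025). Replicability compares two runs of an algorithm. Unbiasedness compares two covariate values within one run, and is unaffected by any relabelling of the code, so it needs a different lower bound. Our proof of \eqref{eq:intro} correlates the code with a posterior residual, in the spirit of tracing attacks (Dwork et al., 2015). Other minimax trade-offs have been proved for bias and variance (Derumigny and Schmidt-Hieber, 2023) and for the linear removal of a mean shift from a representation (Aimoldin et al., 2026). We know of no earlier one for exhaustiveness and unbiasedness.

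Section~\ref{sec:setup} defines the losses, and Section~\ref{sec:round} introduces rounding. Section~\ref{sec:holder} treats H\"older models, and Section~\ref{sec:exact} proves \eqref{eq:intro}. Section~\ref{sec:concl} discusses the scope of the results. Three routine proofs are deferred to Appendix~\ref{app}.

\section{Background and setup}\label{sec:setup}

\subsection{Notation}

Let $X$ and $Y$ take values in separable Hilbert spaces $\mathcal X$ and $\mathcal Y$. Write $\eta$ for the law of $X$ and $\kappa(x)=\Pp_{Y\mid X}(\cdot\mid x)$. Up to null sets, $\G=\sigma(\kappa(X))$; see Zeng and Bura (2026, Section 4.1).

We write $\mu f=\int f\,d\mu$ and $[u]_b=\max\{-b,\min\{u,b\}\}$. Logarithms are natural, and total variation takes values in $[0,1]$. We use Pinsker's inequality $2\TV^2\leq\KL$ and the Donsker--Varadhan inequality $\KL(\mu\|\nu)\geq\mu\psi-\log\nu e^\psi$. The latter gives
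\begin{equation}\label{eq:dv}
\KL(\mu\|\nu)\geq\mu\psi-\nu\psi-\tfrac{1+b}{2}\,\nu\psi^2\qquad\text{if }|\psi|\leq b\leq1 .
\end{equation}

Let $\cL$ be the set of $1$-Lipschitz functions $\mathcal Y\to[0,1]$, and fix a measure-determining sequence $(f_j)_{j\geq1}$ in $\cL$. Put
\[
\mathsf d(\mu,\nu)=\sum_{j\geq1}2^{-j}|\mu f_j-\nu f_j|,\qquad W(\mu,\nu)=\sup_{f\in\cL}(\mu f-\nu f).
\]
Thus $W$ is the Wasserstein distance for the cost $1\wedge\|y-y'\|$, and $\mathsf d\leq W\leq\TV$. For $f\in\cL$, let $m_f(x)=\kappa(x)f$. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the estimator.

\subsection{Exhaustiveness and unbiasedness as losses}

An \emph{encoder} is a Markov kernel $x\mapsto q_x$ into a standard Borel space. Given $(X,Y)$, the code $Z$ has law $q_X$. The encoder is \emph{deterministic} if $Z=R(X)$. Let $\ol q_x$ be the conditional law of $Z$ given $\kappa(X)=\kappa(x)$.

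\begin{Definition}[Defect and leakage]
The defects of an encoder are
\[
\Delta=\E\,\mathsf d(\kappa(X),\Pp_{Y\mid Z}),\qquad
\Delta_W=\E\,W(\kappa(X),\Pp_{Y\mid Z}),\qquad
\cE=I(X;Y\mid Z).
\]
Its leakages are
\[
\Lambda=\int\TV(q_x,\ol q_x)\,\eta(dx),\qquad
\cI=I(X;Z\mid\G)=\int\KL(q_x\|\ol q_x)\,\eta(dx).
\]
\end{Definition}

All five quantities are invariant under injective Borel transformations of the code, and $\Delta\leq\Delta_W\leq\sqrt{\cE/2}$ and $\Lambda\leq\sqrt{\cI/2}$. A deterministic encoder has zero defect exactly when it is exhaustive, and zero leakage exactly when it is unbiased. For such an encoder, $\Lambda=\Pp(R(X)\neq R(X'))$, where $X$ and $X'$ are conditionally i.i.d.\ given $\G$. This is the probability that two covariates with the same conditional response law receive different codes. It follows that
\begin{equation}\label{eq:oracle}
\Lambda\leq2\,\eta(R\neq R^\circ)\qquad\text{for every function $R^\circ(x)$ of $\kappa(x)$.}
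\end{equation}
By convexity and the triangle inequality, $\Delta_W\leq2\E W(\kappa(X),c(Z))$ for every measure-valued decoder $c$. The same holds for each term of $\Delta$.

An \emph{estimator} $\wh q$ is an encoder that depends measurably on an i.i.d.\ sample $(X_i,Y_i)_{i\leq n}$ and an independent random seed. Its losses are computed for a new observation, with the sample and the seed held fixed. The symbol $\E_P$ then averages over both. Conditional laws are always taken in jointly measurable versions.

Vanishing losses imply strong convergence of $\sigma$-algebras in the sense of Kud\=o (1974).

\begin{Lemma}\label{lem:top}
Fix the law of $(X,Y)$. If a sequence of encoders with codes $Z_n$ satisfies $\Delta+\Lambda\to0$, then $\E[\varphi(X)\mid Z_n]\to\E[\varphi(X)\mid\G]$ in $L^1$ for every bounded Borel function $\varphi$.
\end{Lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

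\section{Minimality by random rounding}\label{sec:round}

This section converts estimates of the functions $m_{f_j}$ into a representation with small defect and small leakage.

\begin{Proposition}\label{prop:round}
Let $\wh m_j$ be Borel functions, let $e_j=\|\wh m_j-m_{f_j}\|_{L^1(\eta)}$, and let $\lambda_j>0$. With a seed $U$ of independent uniform variables $U_j$ on $[0,1]$, define
\[
R(x)=\bigl(\lfloor\wh m_j(x)/(j^2\lambda_j)+U_j\rfloor\bigr)_{j\geq1}.
\]
Then
\[
\Delta\leq2\sum_j2^{-j}(j^2\lambda_j+e_j),\qquad \E_U\Lambda\leq2\sum_j\frac{e_j}{j^2\lambda_j}.
\]
In particular, if $\lambda_j=\lambda$ and $\E_Pe_j\leq e$ for all $j$, then $\E_P\Delta\leq12\lambda+2e$ and $\E_P\Lambda\leq4e/\lambda$.
\end{Proposition}

\begin{proof}
The code determines $\wh m_j(x)$ to within $j^2\lambda_j$, which gives the first bound. Define $R^\circ$ in the same way from the functions $m_{f_j}$, with the same seed. Since $\Pp(\lfloor s+U_j\rfloor\neq\lfloor t+U_j\rfloor)\leq|s-t|$, a union bound and \eqref{eq:oracle} give the second.
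\end{proof}

In SDR-COT, a reference response $Y_0$ independent of $X$ is coupled with a response $Y_1$ of conditional law $\kappa(X)$ by the conditional Monge map. With $Y_t=(1-t)Y_0+tY_1$ and $T\in(0,1)$, a fitted reduction $\wh R$ and velocity $\wh u$ have population loss
\[
Q=\int_0^T\E\|Y_1-Y_0-\wh u(t,\wh R(X),Y_t)\|^2\,dt .
\]

\begin{Corollary}[A minimality step for SDR-COT]\label{cor:cot}
Suppose that $\wh u$ is $\ell$-Lipschitz in its last argument, for a fixed $\ell$, and that $\E_PQ=O(\alpha_n^2)$ for a known sequence $\alpha_n\to0$. Then a rounded function of $\wh R(X)$ satisfies $\E_P(\Delta+\Lambda)=O(\sqrt{\alpha_n})$. Its $\sigma$-algebra converges strongly to $\G$ in probability.
\end{Corollary}

\begin{proof}
Solve $\dot\Phi_t=\wh u(t,\wh R(x),\Phi_t)$ with $\Phi_0=Y_0$. A solution exists for $\eta$-a.e.\ $x$, because $\wh u$ is Lipschitz and $Q<\infty$. Let $\wh\kappa(x)$ be the law of $Y_0+(\Phi_T-Y_0)/T$; it depends on $x$ only through $\wh R(x)$. Since $Y_1=Y_0+(Y_T-Y_0)/T$, the inequalities of Gr\"onwall and Cauchy--Schwarz give $\int W(\wh\kappa,\kappa)\,d\eta\leq\exp(\ell T)\sqrt{Q/T}$. Apply Proposition~\ref{prop:round} with $\wh m_j=\wh\kappa f_j$ and $\lambda=\sqrt{\alpha_n}$, and then Lemma~\ref{lem:top} along almost surely convergent subsequences.
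\end{proof}

The square root lost in this step is unavoidable in general, as we show next.

\section{Statistical properties under H\"older smoothness}\label{sec:holder}

\subsection{The optimal trade-off}

Fix $p\geq2$, $L>0$, and a closed set $K\subseteq\mathcal Y$ with at least two points. For $\beta>0$, put $k=\lceil\beta\rceil-1$. Let $\cP_\beta$ be the set of laws under which:
\begin{enumerate}
\item[i)] $Y\in K$, and $X$ has a density $p_X$ on $[0,1]^p$ with $1/2\leq p_X\leq2$;
\item[ii)] for every $f\in\cL$, the partial derivatives of $m_f$ of orders $1,\ldots,k$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-H\"older with constant $L$.
\end{enumerate}
For $\beta\leq1$, condition ii) reads $W(\kappa(x),\kappa(x'))\leq L\|x-x'\|^\beta$. Let $r_n=r_n(\beta)=n^{-\beta/(2\beta+p)}$, the usual rate for scalar regression, and define
\[
\Lambda_n^\star(\delta)=\inf\Bigl\{\sup_{\cP_\beta}\E_P\Lambda:\ \wh q\text{ satisfies }\sup_{\cP_\beta}\E_P\Delta\leq\delta\Bigr\}.
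\]

\begin{Theorem}[Exhaustiveness against unbiasedness]\label{thm:frontier}
There are $c,C>0$ such that, for all large $n$ and all $0<\delta\leq c$,
\[
c\min\{1,r_n/\delta\}\leq\Lambda_n^\star(\delta)\leq C\min\{1,r_n/\delta\}.
\]
The upper bound is attained by deterministic encoders. Consequently,
\[
\inf_{\wh q}\sup_{\cP_\beta}\E_P(\Delta+\Lambda)\asymp\sqrt{r_n}=n^{-\beta/(4\beta+2p)} .
\]
\end{Theorem}

The upper bound uses standard properties of piecewise polynomial regression.

\begin{Lemma}\label{lem:reg}
There are estimators $\wh m_f$, $f\in\cL$, which are always bounded by $C$ and polynomial of degree less than $\beta$ on dyadic cubes of side $\asymp n^{-1/(2\beta+p)}$, and events $H_x$ depending only on the design, with the following property. Uniformly in $P\in\cP_\beta$, $f$, $x$ and $\lambda\geq r_n$, the error $\zeta=\wh m_f(x)-m_f(x)$ satisfies
\[
\E_P\zeta^2\leq Cr_n^2,\qquad P(H_x^c)\leq Cr_n^2,\qquad
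\E_P\bigl[(e^{|\zeta|/\lambda}-1)\one_{H_x}\bigr]\leq Cr_n/\lambda .
\]
Here $C$ depends only on $p$, $\beta$ and $L$.
\end{Lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

For the lower bound, we perturb a single-index model on half of the cube and keep the other half as a reference. A code with small defect must change often as the index increases. Wherever it changes, the estimator cannot tell which reference points share their conditional law with a given perturbed point.

Choose distinct $y^0,y^1\in K$ and a small constant $s>0$. For a function $t$ with $|t|\leq2$, let $X$ be uniform and let $Y\in\{y^0,y^1\}$ satisfy $\Pp(Y=y^1\mid X)=1/2+s\,t(X)$. Then
\[
\G=\sigma(t(X)),\qquad \Delta=c_0\,\E\bigl|t(X)-\E[t(X)\mid Z]\bigr|,
\]
where $c_0=s\sum_j2^{-j}|f_j(y^1)-f_j(y^0)|>0$. Write $P_0$ for the law with $t(x)=x_1$.

Let $N$ be a large multiple of $6$, and set $h=1/N$ and $a=h^\beta$. Take $\psi\in C_c^\infty((-1,2)^p)$ with $0\leq\psi\leq1$ and $\psi=1$ on $[0,1]^p$. Consider the indices $j\in\mathbb Z^p$ with
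\[
N/6\leq j_1<5N/6,\qquad 1\leq j_2,\ldots,j_p<N/6,\qquad j_2\equiv j_1\pmod 3 .
\]
Put $x^j=h(j_1,3j_2,\ldots,3j_p)$, $\psi_j(x)=\psi((x-x^j)/h)$ and $Q_j=x^j+[0,h]^p$. The functions $\psi_j$ have disjoint supports in $\{x_2<1/2\}$. Each \emph{layer}, meaning the set of indices with a given $j_1$, has $\asymp N^{p-1}$ elements. For signs $\theta_j$, let $P_\theta$ correspond to
\[
t_\theta(x)=x_1+a\sum_j\theta_j\psi_j(x).
\]
If $s$ is small enough, independently of $N$, all these laws belong to $\cP_\beta$. Let $\bP$ and $\bE$ refer to the uniform prior on $\theta$.

Write $X^{(1)}$ for the first coordinate of $X$, and define
\[
\wh t(Z)=\E[X^{(1)}\mid Z],\qquad D=\E|X^{(1)}-\wh t(Z)| .
\]
The design is the same under all the laws, so $\wh t$ and $D$ are functions of the sample and seed alone. Under $P_0$ we have $D=\Delta/c_0$, and under $P_\theta$ we have $D\leq\Delta/c_0+2a$.

\begin{Lemma}\label{lem:key}
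There is $c>0$ with the following property. If $N$ is large, $nh^{2\beta+p}\leq1$, $a\leq\delta\leq c$ and $\bP(D\leq\delta)\geq1/2$, then $\bE\Lambda\geq ca/\delta$.
\end{Lemma}

\begin{proof}
We first show that no layer can be learned. Let $w_j$ be the smaller of the two posterior probabilities of $\theta_j$, and let $n_j$ count the design points in the support of $\psi_j$. Given the design, the $w_j$ are independent. Their means are the Bayes errors for testing $\theta_j=1$ against $\theta_j=-1$, and by Pinsker's inequality these are at least $1/2-Csa\sqrt{n_j}$.

The supports in one layer lie in a slab of width $3h$, whose expected count is at most $3N^{p-1}a^{-2}$. By Chernoff's bound, $\sum a^2n_j\leq6N^{p-1}$ in every layer, except with probability $Ne^{-N}$. For small $s$, the conditional means of the $w_j$ then average at least $1/4$ in each layer. Hoeffding's inequality and $p\geq2$ show that the event
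\[
H=\Bigl\{\textstyle\sum w_j\geq cN^{p-1}\text{ in every layer}\Bigr\}
\]
has probability at least $3/4$ for large $N$.

We next construct a function of the code that oscillates. Set $M=\lceil100\delta/a\rceil$, $\ell=2Ma$, and
\[
F(x)=\int\cos(\pi\wh t(z)/\ell)\,\wh q_x(dz).
\]
Let $\alpha(u)$ be the average of $F$ over $\{x_1=u,\ x_2\geq1/2\}$. On $\{D\leq\delta\}$,
\[
\int_0^1|\alpha(u)-\cos(\pi u/\ell)|\,du\leq2\pi D/\ell\leq\pi/100 .
\]
A shift by $\ell$ reverses the sign of the cosine, and $2\int_{1/4}^{1/2}|\cos(\pi u/\ell)|\,du\to1/\pi$ as $\ell\to0$. Since $\ell\leq202c$ is small, $\int_{1/4}^{1/2}|\alpha(u+\ell)-\alpha(u)|\,du\geq1/5$. Dividing the shift into $M$ steps gives
\begin{equation}\label{eq:osc}
V:=\int_{1/6}^{5/6}|\alpha(u+a)-\alpha(u-a)|\,du\geq\frac1{5M}\qquad\text{on }\{D\leq\delta\}.
\end{equation}

Finally, under $P_\theta$, replacing $\wh q_x$ by $\ol q_x$ in $F$ gives a function of the form $b_\theta(t_\theta(x))$, and $\|F-b_\theta\circ t_\theta\|_1\leq2\Lambda$. Restricting to $\{x_2\geq1/2\}$, where $t_\theta=x_1$, yields $\int_0^1|\alpha-b_\theta|\leq4\Lambda$. On $Q_j$ we have $t_\theta=x_1+a\theta_j$. Treating the two signs separately, we obtain
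\[
\sum_j\int_{Q_j}|F(x)-\alpha(x_1+a\theta_j)|\,dx\leq2\Lambda+2\cdot4\Lambda=10\Lambda .
\]
The functions $F$ and $\alpha$ depend only on the sample and seed. The posterior mean of the left-hand side is therefore at least
\[
\sum_jw_j\int_{Q_j}|\alpha(x_1+a)-\alpha(x_1-a)|\,dx,
\]
which is at least $cV$ on $H$. Since $\bP(H\cap\{D\leq\delta\})\geq1/4$, the claim follows from \eqref{eq:osc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
If $\delta$ exceeds a large multiple of $r_n$, combine Lemma~\ref{lem:reg} with Proposition~\ref{prop:round} and $\lambda=\delta/24$. Otherwise take $R(x)=x$, for which $\Delta=0$ and $\Lambda\leq1$.

For the lower bound, take the least admissible $N$ with $N^{2\beta+p}\geq n$, so that $a\asymp r_n$. Markov's inequality gives $\bP(D\leq2\delta/c_0+4a)\geq1/2$, and Lemma~\ref{lem:key} gives $\bE\Lambda\geq ca/(\delta+a)$.

The choice $\delta=\sqrt{r_n}$ bounds the total risk from above. Conversely, a small maximal total risk $\delta$ must satisfy $\delta\geq c\min\{1,r_n/\delta\}$, and so $\delta\geq c\sqrt{r_n}$.
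\end{proof}

The theorem also quantifies the benefit of noise. A deterministic encoder has $\cI\geq\Lambda$, because $-\log u\geq1-u$. For $Cr_n\leq\delta\leq c$, its worst-case information leakage is thus at least of order $r_n/\delta$. The code $(\wh m_{f_j}(X)+j^2\lambda\xi_j)_j$, with independent standard normal $\xi_j$ and $\lambda=\delta/24$, meets the same defect bound and has $\E_P\cI\leq C(r_n/\delta)^2$. This last order is optimal by Pinsker's inequality.

\subsection{Adaptation to unknown smoothness}

The best rounding scale depends on the size of the estimation error. That size can only partly be learned from the data, as in the theory of adaptive confidence sets (Robins and van der Vaart, 2006). We use the risk-estimation device of that theory and the standard testing bound (Ingster and Suslina, 2003). The resulting threshold differs from the familiar $\gamma\leq2\beta$ for confidence balls.

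\begin{Theorem}[Adaptation threshold]\label{thm:adapt}
Let $0<\beta<\gamma$. There is a sequence of estimators whose maximal risk $\E_P(\Delta+\Lambda)$ is $O(\sqrt{r_n(\beta)})$ on $\cP_\beta$ and $O(\sqrt{r_n(\gamma)})$ on $\cP_\gamma$ if and only if
\begin{equation}\label{eq:threshold}
\gamma\leq3\beta+4\beta^2/p .
\end{equation}
\end{Theorem}

\begin{proof}
Put $r=r_n(\beta)$, $r'=r_n(\gamma)$ and $\rho=n^{-2\beta/(4\beta+p)}$. Comparing exponents shows that \eqref{eq:threshold} is equivalent to $\rho^2\leq rr'$.

For necessity, take the least admissible $N$ with $N^{4\beta+p}\geq n^2$. Then $a\asymp\rho$ and $nh^{2\beta+p}\leq1$. The one-observation likelihood ratios of $P_\theta$ and $P_{\theta'}$ have inner product $1+\sum_j\theta_j\theta_j'd_j$ in $L^2(P_0)$, with $0\leq d_j\leq Cs^2h^{2\beta+p}$. The likelihood ratio of the mixture to $P_0^n$ therefore has second moment at most
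\[
\prod_j\cosh(nd_j)\leq\exp(Cs^4n^2h^{4\beta+p})\leq\exp(Cs^4).
\]
For small $s$, the two sample laws are within $1/4$ in total variation, and $P_0\in\cP_\gamma$. An estimator with the stated risk on $\cP_\gamma$ has $P_0(D\leq C\sqrt{r'})\geq3/4$, where $C$ may depend on its risk constant. Hence $\bP(D\leq C\sqrt{r'}+a)\geq1/2$. By Lemma~\ref{lem:key}, its risk on $\cP_\beta$ is at least a constant times $\min\{1,\rho/\sqrt{r'}\}$. This is $O(\sqrt r)$ only if \eqref{eq:threshold} holds.

For sufficiency, split the sample into three parts of comparable size. Fix $f\in\cL$ and write $m=m_f$. Let $\wh m$ and $\wh m'$ be the estimators of Lemma~\ref{lem:reg} for $\beta$ and $\gamma$, computed from the first and second parts. Put $u=m-\wh m'$ and $e=\|u\|_{L^2(dx)}$. The class $\cP_\gamma$ is contained in $\cP_\beta$ with a larger $L$, so bounds that use $\beta$-smoothness hold on both classes.

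Let $\Pi$ be the projection in $L^2(dx)$ onto polynomials of degree less than $\gamma$ on dyadic cubes of side $\asymp n^{-2/(4\beta+p)}$. For large $n$ it fixes $\wh m'$, so $\|u-\Pi u\|_2\leq C\rho$. Set $\ol e=\|\Pi(p_Xu)\|_2$. Since $\ol e\,e\geq\langle p_Xu,\Pi u\rangle\geq e^2/2-C\rho e$,
\begin{equation}\label{eq:ebar}
e/2-C\rho\leq\ol e\leq2e .
\end{equation}
On the third part, form the $U$-statistic $S$ with kernel
\[
\Pi(X_i,X_l)\{f(Y_i)-\wh m'(X_i)\}\{f(Y_l)-\wh m'(X_l)\}.
\]
Given $\wh m'$, its mean is $\ol e^2$. By the Hoeffding decomposition, its variance is at most
\[
C(\ol e^2/n+\operatorname{rank}\Pi/n^2)\leq C(\ol e^2\rho^2+\rho^4).
\]
Let $\wh e=\sqrt{S_+}$. Then $(\wh e-\ol e)^2$ is bounded by both $|S-\ol e^2|$ and $(S-\ol e^2)^2/\ol e^2$. Use the first bound if $\ol e\leq\rho$ and the second otherwise, to obtain $\E_P(\wh e-\ol e)^2\leq C\rho^2$. With \eqref{eq:ebar}, this gives
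\begin{equation}\label{eq:ehat}
\E_P\wh e\leq2\E_Pe+C\rho,\qquad \E_P\frac{e}{\rho+\wh e}\leq C .
\end{equation}

Choose the estimate and its rounding scale by
\[
(\widetilde m,\lambda)=
\begin{cases}
(\wh m',\ \sqrt{r'}+\wh e/\sqrt r),&\wh e\leq r,\\
(\wh m,\ \sqrt r),&\wh e>r.
\end{cases}
\]
In both cases $\lambda\leq\min\{2\sqrt r,\sqrt{r'}+\wh e/\sqrt r\}$. In the first case $\lambda\geq(\rho+\wh e)/\sqrt r$, by \eqref{eq:threshold}. Let $J=\lambda+\|\widetilde m-m\|_{L^1(\eta)}/\lambda$. On $\cP_\beta$, Lemma~\ref{lem:reg} and \eqref{eq:ehat} give $\E_PJ\leq C\sqrt r$. On $\cP_\gamma$ we have $\E_P\wh e\leq C(r'+\rho)\leq C\sqrt{rr'}$. Since $\wh m$ is independent of $\wh e$,
\[
\E_PJ\leq C\sqrt{r'}+\frac{C\,\E_Pe}{\sqrt{r'}}+C\sqrt r\,P(\wh e>r)\leq C\sqrt{r'} .
\]
These bounds are uniform in $f$. Carry out the construction for every $f_j$ and apply Proposition~\ref{prop:round}, noting that $\|\widetilde m-m\|_{L^1(\eta)}\leq2J$.
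\end{proof}

\subsection{Wasserstein defect and functional responses}

The metric $\mathsf d$ discounts the fine features of a law, whereas $W$ does not. Estimation in $W$ can therefore be very slow for a high-dimensional or functional response. The next theorem shows that this slow rate does not enter the numerator of the trade-off. A pilot estimator, such as a COT fit, is used only to propose prototype laws. Covariates are then assigned to prototypes through scalar regressions of the Kantorovich potentials between them. The construction combines the pairwise tests of Yatracos (1985), the exponential mechanism of McSherry and Talwar (2007), and the exponential-clock coupling described by Angel and Spinka (2019).

\begin{Theorem}[Wasserstein trade-off]\label{thm:wass}
Let $0<\delta\leq1/2$. Suppose that an estimator $\wh\kappa$ based on half of the sample satisfies $\E_P\int W(\wh\kappa,\kappa)\,d\eta\leq\delta$ on a subset of $\cP_\beta$. Then there is a deterministic encoder such that, on this subset,
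\[
\E_P\Delta_W\leq C\delta,\qquad \E_P\Lambda\leq C\,\frac{r_n\log(1/\delta)}{\delta}.
\]
The constant depends only on $p$, $\beta$ and $L$.
\end{Theorem}

\begin{proof}
Partition $[0,1]^p$ into $M$ equal cubes, with $3\leq M\leq\delta^{-C}$, so that $\kappa$ has $W$-diameter at most $C\delta$ on each. Evaluate $\wh\kappa$ at a uniform point of each cube to obtain prototypes $c_1,\ldots,c_M$. The density bounds show that $d(x)=\min_lW(\kappa(x),c_l)$ satisfies $\E_P\int d(x)\,\eta(dx)\leq C\delta$. Put $\lambda=\delta/\log M$. If $\lambda<r_n$, the identity encoder proves the claim, so assume that $\lambda\geq r_n$.

From a countable norming subset of $\cL$, choose $f_{il}$ with $(c_i-c_l)f_{il}\geq W(c_i,c_l)-\delta$. Define
\[
s_l(x)=\lambda\log\sum_{i=1}^M\exp\{(m_{f_{il}}(x)-c_lf_{il})/\lambda\}.
\]
Keeping only the term of the prototype nearest to $\kappa(x)$ gives the first inequality in
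\begin{equation}\label{eq:score}
W(\kappa(x),c_l)-2d(x)-\delta\leq s_l(x)\leq W(\kappa(x),c_l)+\delta .
\end{equation}
Define $\wh s_l$ likewise from the estimators of Lemma~\ref{lem:reg} on the second half of the sample. With independent standard exponential variables $E_l$ in the seed, set
\[
R(x)=\operatorname*{arg\,min}_l\{\wh s_l(x)+\lambda\log E_l\}.
\]
Let $R^\circ$ be the same rule with $s_l$ in place of $\wh s_l$. It is a function of $\kappa(x)$.

Fix $x$, condition on the prototypes, and put $z_l=(\wh s_l-s_l)/\lambda$. Then $e^{z_l}$ is a non-random convex combination of the variables $e^{\zeta_{il}/\lambda}$, where the $\zeta_{il}$ are the regression errors. By Jensen's inequality, $e^{|z_l|}$ is at most the same combination of the $e^{|\zeta_{il}|/\lambda}$. Hence
\begin{equation}\label{eq:z}
\E_P[(e^{|z_l|}-1)\one_{H_x}]\leq Cr_n/\lambda,\qquad
\E_P[\one_{H_x}\max_l|z_l|]\leq\log(1+CM).
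\end{equation}

Over the $E_l$, the labels $R^\circ(x)$ and $R(x)$ have laws $\pi_l\propto e^{-s_l/\lambda}$ and $\wh\pi_l\propto e^{-\wh s_l/\lambda}$. Conditioning on $E_l$ shows that both equal $l$ with probability
\[
\Bigl(\sum_i\max\{\pi_i/\pi_l,\wh\pi_i/\wh\pi_l\}\Bigr)^{-1}
\geq\frac{\pi_l\min\{1,e^{-z_l}\}}{\sum_i\pi_i\max\{1,e^{-z_i}\}} .
\]
They therefore differ with probability at most $\sum_l\pi_l(e^{|z_l|}-1)$. The leakage bound follows from \eqref{eq:z}, the bound on $P(H_x^c)$, and \eqref{eq:oracle}.

The entropy of $\wh\pi$ is at most $\log M$, so $\sum_l\wh\pi_l\wh s_l\leq\min_l\wh s_l+\delta$. By \eqref{eq:score},
\[
\sum_l\wh\pi_lW(\kappa(x),c_l)\leq3d(x)+3\delta+2\lambda\max_l|z_l| .
\]
Use \eqref{eq:z} on $H_x$ and $W\leq1$ on its complement. The decoder $l\mapsto c_l$ then gives $\E_P\Delta_W\leq C\delta$.
\end{proof}

Since $\Delta\leq\Delta_W$, Theorem~\ref{thm:frontier} shows that this bound is optimal on $\cP_\beta$ up to the logarithm. If the pilot rate is much slower than $r_n\log n$, the leakage vanishes while the defect keeps the order of the pilot error.

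\section{The exact trade-off in Gaussian regression}\label{sec:exact}

Let $X$ be uniform on $[0,1)^p$ and let $Y=m(X)+\xi$, with independent standard normal noise. Then $\G=\sigma(m(X))$. The real periodic function $m$, with Fourier coefficients $m_k$, ranges over
\[
\mathcal M=\Bigl\{m:\ \|m\|_\beta^2:=\sum_{k\in\mathbb Z^p}a_k^2|m_k|^2\leq L^2\Bigr\},\qquad a_k=(1+|k|^2)^{\beta/2}.
\]
Let $\mu=\mu_n$ solve $\sum_ka_k(1/\mu-a_k)_+=nL^2$. The asymptotic minimax squared $L^2$ risk found by Pinsker (1980) is
\[
v_n=\frac1n\sum_k(1-\mu a_k)_+\sim
\Bigl(\frac{\omega_p\beta}{(\beta+p)n}\Bigr)^{\frac{2\beta}{2\beta+p}}
\Bigl(\frac{(2\beta+p)L^2}{p}\Bigr)^{\frac{p}{2\beta+p}},
\]
where $\omega_p$ is the volume of the unit ball. In this section $N=\mu^{-1/\beta}$, so that $n\asymp N^{2\beta+p}$ and $v_n\asymp N^{-2\beta}$.

\begin{Theorem}[Uncertainty principle]\label{thm:exact}
Let $p\geq2$ and $\beta>1$. If $\varepsilon_n\to0$ and $\varepsilon_n/v_n\to\infty$, then
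\begin{equation}\label{eq:exact}
\inf\Bigl\{\sup_{\mathcal M}\E_m\cI:\ \wh q\text{ satisfies }\sup_{\mathcal M}\E_m\cE\leq\varepsilon_n\Bigr\}
=(1+o(1))\frac{v_n}{4\varepsilon_n}.
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
\inf_{\wh q}\sup_{\mathcal M}\E_m(\cE+\cI)=(1+o(1))\sqrt{v_n}.
\end{equation}
\end{Theorem}

The idea of the lower bound is as follows. Write $m=\ol m+g$, where $g$ is the part that the sample does not reveal. A decoder's error $m(X)-\wh t(Z)$ contains $g(X)$, so the two have covariance about $v_n$. If the decoding error is small, this covariance is a large correlation. The code then reveals something about $g(X)$ to an observer who already knows $m(X)$. The next lemma supplies the decoder.

\begin{Lemma}\label{lem:channel}
As $b\to0$, uniformly over real random variables $T$ independent of $\xi\sim\mathcal N(0,1)$,
\[
\inf_{t\in\mathbb R}\E[T-t]_b^2\leq(2+o(1))\,I(T;T+\xi).
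\]
\end{Lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bounds.} We use Pinsker's estimator with a preliminary fit, as is usual for random designs (Efromovich, 1996). From $\lceil\sqrt n\rceil$ observations, construct a projection estimator $\widetilde m$ with $\sup_{\mathcal M}\E_m\|\widetilde m-m\|_2^2\to0$. Add to $\widetilde m_k$ the average of $\{Y_i-\widetilde m(X_i)\}e^{-2\pi\mathrm ik\cdot X_i}$ over the other observations. The result is unbiased for $m_k$, with variance at most $(1+o(1))/n$. Multiply it by $(1-\mu a_k)_+$ to obtain $\wh m_k$. Uniformly on $\mathcal M$,
\[
\E_m\|\wh m-m\|_2^2\leq\mu^2L^2+\frac{1+o(1)}n\sum_k(1-\mu a_k)_+^2=(1+o(1))v_n .
\]
Take $\wh q_x=\mathcal N(\wh m(x),\lambda^2)$. Replacing $\ol q_x$ by $\mathcal N(m(x),\lambda^2)$, or $\Pp_{Y\mid Z}$ by $\mathcal N(Z,1)$, can only increase the corresponding average divergence. Thus
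\[
\cI\leq\frac{\|\wh m-m\|_2^2}{2\lambda^2},\qquad \cE\leq\frac{\lambda^2+\|\wh m-m\|_2^2}{2}.
\]
Choose $\lambda^2=2\varepsilon_n-2v_n$ for \eqref{eq:exact}, and $\lambda^2=\sqrt{v_n}$ for \eqref{eq:sum}.

For the lower bounds, fix a small $\tau>0$ and a large $B$. Constants and $o(\cdot)$ terms may depend on both, except for $C_0$, which depends only on $p$ and $\beta$. Put $\delta^2=2\varepsilon_n$.

\smallskip\emph{Step 1: the prior.} Let $\mathcal K=\{k:|k|\geq\tau N,\ \mu a_k<1\}$. Let $f$ be a real, centred, stationary Gaussian trigonometric polynomial with frequencies in $\mathcal K$ and Fourier variances
\[
\sigma_k^2=\frac{1-\tau}{n}\Bigl(\frac1{\mu a_k}-1\Bigr)\leq\frac Cn .
\]
Choose a smooth periodic function $m^0(x_1)$ equal to $sx_1$ on $[\tau,1-\tau]$, with $s>0$ so small that $\|m^0\|_\beta\leq\tau L/8$. Choose a smooth periodic $\chi(x_2)\in[0,1]$ equal to $0$ on $[\tau,2\tau]$ and to $1$ on $[3\tau,1]$. Set
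\[
m=m^0+\chi f .
\]
The weighted chi-squared variable $\|f\|_\beta^2$ has mean $(1-\tau)L^2$ and weights $O(N^{-p})$. It exceeds $(1-\tau/2)L^2$ with probability at most $e^{-cN^p}$. The bound $|a_{k+l}-a_k|\leq C(1+|l|)^\beta(1+|k|)^{\beta-1}$ and Young's inequality give
\[
\|\chi f\|_\beta\leq\|f\|_\beta+C\|f\|_{\beta-1}\leq(1+C/N)\|f\|_\beta .
\]
Hence $m\in\mathcal M$, except on an event that is \emph{negligible}, meaning that its probability decays faster than every power of $n$.

\smallskip\emph{Step 2: the posterior.} Let $\mathbf e(x)$ be the vector of real orthonormal trigonometric functions with frequencies in $\mathcal K$, and let $\Sigma$ be the prior covariance in this basis. The posterior of $f$ is Gaussian with covariance $(\Sigma^{-1}+G)^{-1}$, where
\[
G=\sum_i\chi(X_i)^2\mathbf e(X_i)\mathbf e(X_i)^T .
\]
The summands are independent and positive semidefinite, have norm at most $|\mathcal K|\leq CN^p$, and satisfy $\E G\preceq nI$. Under these conditions, the matrix Chernoff bound (Tropp, 2012) states that $G\preceq(1+\tau)nI$ except with probability $|\mathcal K|\exp(-\tau^2n/(3|\mathcal K|))$.

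Condition on this design event, and write $\bE$ for the resulting expectation over the prior, sample and seed. The law of $f$ is unchanged, and risks grow by at most a factor $1+o(1)$. The posterior covariance now dominates $(\Sigma^{-1}+(1+\tau)nI)^{-1}$. On an enlarged probability space we may therefore write $f=\ol f+g$, where $g$ is centred Gaussian with this covariance and is independent of
\[
\mathcal F=\sigma(\text{sample, seed, }\ol f).
\]
The field $g$ is stationary, its Fourier variances are at most $1/n$, and
\[
v:=\operatorname{Var}g(x)=\sum_{k\in\mathcal K}\frac{\sigma_k^2}{1+(1+\tau)n\sigma_k^2}\in[(1-C_0\tau)v_n,\ v_n].
\]
Put $\ol m=m^0+\chi\ol f$, so that $m=\ol m+\chi g$. Define
\[
H=\{m\in\mathcal M,\ \|f\|_\infty\vee\|g\|_\infty\leq N^{-\beta}\log n\},\qquad
H'=\{\|\ol f\|_\infty\leq2N^{-\beta}\log n\}.
\]
Then $H\subseteq H'\in\mathcal F$. Bernstein's inequality $\|\nabla u\|_\infty\leq CN\|u\|_\infty$ holds for all our trigonometric polynomials. Together with a union bound over a grid, it shows that $H^c$ is negligible. It also bounds $\nabla\ol f$ on $H'$, and $\nabla f$ and $\nabla g$ on $H$, by $CN^{1-\beta}\log n=o(1)$. We insert or remove $\one_H$ in expectations of bounded quantities without further comment.

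We shall show that
\begin{equation}\label{eq:hyp}
\bE[\one_H\cE]\leq(1+o(1))\varepsilon_n
\end{equation}
implies
\begin{equation}\label{eq:bayes}
\bE[\one_H\cI]\geq\bigl(\tfrac12-8\tau-4B^{-2}-o(1)\bigr)\frac{v'}{\delta^2},\qquad v':=v\,\E[\xi]_B^2 .
\end{equation}
In doing so we may assume that $\bE[\one_H\cI]\leq v/\delta^2$.

\smallskip\emph{Step 3: a test function.} Let $\phi=[\,\cdot\,]_{B\delta}$. Choose an $\mathcal F$-measurable decoder $\wh t$ that minimises $\iint\phi(\ol m(x)-\wh t(z))^2\,\wh q_x(dz)\,dx$ to within $v$. For instance, take for each $z$ the first rational number that minimises the conditional expectation to within $v$. Apply Lemma~\ref{lem:channel} to $m(X)$ conditionally on $Z$. Since $\phi$ is $1$-Lipschitz and $\bE\|m-\ol m\|_2^2\leq v=o(\delta^2)$, hypothesis \eqref{eq:hyp} and the triangle inequality give
\begin{equation}\label{eq:decode}
\bE\,\phi(\ol m(X)-\wh t(Z))^2\leq(1+o(1))\delta^2,\qquad
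\bE\,\phi(m(X)-\wh t(Z))^2\leq(1+o(1))\delta^2 .
\end{equation}

Take $\Psi\in C_c^\infty((2\tau,1-2\tau))$ with $0\leq\Psi\leq1$ and $\int\Psi\geq1-5\tau$. Define the $\mathcal F$-measurable weight
\[
w(x)=\one_{H'}\,\one\{\tau\leq x_1\leq1-\tau,\ x_2\geq3\tau\}\,\Psi(\ol m(x)/s)\,\partial_1\ol m(x)/s .
\]
On $H'$, the function $\ol m/s$ is $C^1$-close to $x_1$ on $\{\tau\leq x_1\leq1-\tau\}$. Thus $0\leq w\leq1+o(1)$. A change of variables along each line parallel to the first axis gives, on $H'$, the exact identity
\begin{equation}\label{eq:weight}
\int w(x)F(\ol m(x)/s)\,dx=(1-3\tau)\int\Psi(u)F(u)\,du
\end{equation}
for every bounded Borel $F$. In particular, $\int w\geq1-8\tau$. Note also that $m=\ol m+g$ wherever $w\neq0$.

Write $\widetilde g=[g]_{B\sqrt v}$, $S=w\widetilde g$ and $\phi_t(z)=\phi(t-\wh t(z))$. For each $x$, apply \eqref{eq:dv} to $\wh q_x$ and $\ol q_x$ with $\psi=S(x)\phi_{m(x)}/\delta^2$. This function is bounded by $2B^2\sqrt v/\delta=o(1)$. We obtain
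\begin{equation}\label{eq:three}
\bE[\one_H\cI]\geq\frac{A_1-A_2}{\delta^2}-\frac{1+o(1)}{2}\,\frac{A_3}{\delta^4},
\end{equation}
where
\[
A_1=\bE\one_H\!\int S\,\wh q_x\phi_{m(x)}\,dx,\quad
A_2=\bE\one_H\!\int S\,\ol q_x\phi_{m(x)}\,dx,\quad
A_3=\bE\one_H\!\int S^2\,\ol q_x\phi_{m(x)}^2\,dx .
\]

\smallskip\emph{Step 4: the term $A_1$.} Condition on $\mathcal F$, fix $x$ and $z$, and put $y=\ol m(x)-\wh t(z)$. The variable $\widetilde g(x)$ is centred, so
\[
\E[\widetilde g(x)\phi(y+g(x))]=\E[\widetilde g(x)\{\phi(y+g(x))-\phi(y)\}].
\]
The last integrand is non-negative. If $|y|\leq B\delta/2$ and $n$ is large, it is at least $\widetilde g(x)^2$, whose mean is $v'$. By \eqref{eq:decode}, the event $|y|>B\delta/2$ has probability at most $4B^{-2}+o(1)$. Therefore
\begin{equation}\label{eq:A1}
A_1\geq(1-8\tau-4B^{-2}-o(1))\,v' .
\end{equation}

\smallskip\emph{Step 5: level sets and the term $A_3$.} Work on $H$, and write $x=(x_1,x')$. For $i=1,2$, the image of the measure $S^i\,dx$ under $m/s$ has a density $\zeta_i$ supported in $(\tau,1-\tau)$. Near the support of $w$, the level set $\{m/s=u\}$ is a graph $x_1=u+O(N^{-\beta}\log n)$. Along it, $\partial_1m/s=1+o(1)$, $w=\Psi(u)+o(1)$ for $x_2\geq3\tau$, and
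\[
g(x_1,x')-g(u,x')=O(N^{1-2\beta}\log^2n)=o(\sqrt v).
\]
Consequently, uniformly in $u$,
\[
\zeta_i(u)=\Psi(u)\int_{x_2\geq3\tau}\widetilde g(u,x')^i\,dx'+o(v^{i/2}).
\]

Let $\varrho(x')$ be the correlation of $g(u,0)$ and $g(u,x')$. Its Fourier coefficients are non-negative, sum to one, and are at most $CN/(nv)\leq CN^{1-p}$. Hence $\int\varrho^2\leq CN^{1-p}\to0$. Gebelein's (1941) inequality states that functions of two jointly Gaussian variables with correlation $\varrho$ have correlation at most $|\varrho|$ in absolute value. The integral in the last display thus has variance $o(v^i)$, and
\begin{equation}\label{eq:lln}
\bE\one_H\!\int\zeta_1^2\,du=o(v),\qquad
\bE\one_H\!\int|\zeta_2-(1-3\tau)v'\Psi|\,du=o(v).
\end{equation}

The kernel $\ol q_x$ depends on $x$ only through $m(x)$. We may therefore write $\ol q_x\phi_{m(x)}^i=b_i(m(x)/s)$, with $|b_i|\leq(B\delta)^i$. On the support of $\Psi$, the law of $m(X)/s$ dominates $(1-o(1))\,du$. By \eqref{eq:lln} and \eqref{eq:decode},
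\begin{equation}\label{eq:A3}
A_3=\bE\one_H\!\int\zeta_2b_2\,du\leq v'\,\bE\one_H\!\int\Psi b_2\,du+o(v\delta^2)\leq(1+o(1))\,v'\delta^2 .
\end{equation}

\smallskip\emph{Step 6: the term $A_2$.} We have $A_2=\bE\one_H\int\zeta_1b_1\,du$. The function $b_1$ depends on $g$, and we remove this dependence by using the unperturbed strip. For $u\in[\tau,1-\tau]$, let $\alpha(u)$ be the average of $\wh q_x\phi_{su}$ over $\{x_1=u,\ \tau\leq x_2\leq2\tau\}$, a set on which $m=su$. Put $\alpha=0$ elsewhere. Then $\alpha$ is $\mathcal F$-measurable and $|\alpha|\leq B\delta$. The inequalities of Jensen and Pinsker give
\[
\int_\tau^{1-\tau}(\alpha-b_1)^2\,du\leq C\delta^2\cI .
\]
By Cauchy--Schwarz, \eqref{eq:lln} and the bound $\bE[\one_H\cI]\leq v/\delta^2$, replacing $b_1$ by $\alpha$ changes $A_2$ by $o(v)$. Thus
\[
A_2=\bE\int w\,\widetilde g\,\alpha((\ol m+g)/s)\,dx+o(v).
\]
Let $V\sim\mathcal N(0,v)$ and $\widetilde V=[V]_{B\sqrt v}$. By \eqref{eq:weight}, the conditional mean of this integral given $\mathcal F$ is $(1-3\tau)\one_{H'}$ times
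\[
\int\Psi(u)\,\E[\widetilde V\alpha(u+V/s)]\,du
=\int\alpha(u)\,\E[\widetilde V\{\Psi(u-V/s)-\Psi(u)\}]\,du=O(\delta v).
\]
Since $\delta\to0$, we conclude that $A_2=o(v)$. Substituting this, \eqref{eq:A1} and \eqref{eq:A3} into \eqref{eq:three} proves \eqref{eq:bayes}.

\smallskip\emph{Step 7: conclusion.} Every estimator admitted in \eqref{eq:exact} satisfies \eqref{eq:hyp}. In \eqref{eq:bayes}, let $n\to\infty$, and then $B\to\infty$ and $\tau\to0$. This gives the lower bound $v_n/(2\delta^2)=v_n/(4\varepsilon_n)$.

For \eqref{eq:sum}, it suffices to consider estimators with maximal total risk at most $2\sqrt{v_n}$. The prior does not depend on $\varepsilon_n$, so we may apply \eqref{eq:bayes} with $\varepsilon_n=\bE[\one_H\cE]+v_n^{3/4}$. The result follows from $\varepsilon+v_n/(4\varepsilon)\geq\sqrt{v_n}$ after taking the same limits.
\end{proof}

\section{Conclusion}\label{sec:concl}

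Exhaustiveness and unbiasedness are compatible at the population level, but their estimation errors obey a product law governed by the regression risk. A representation must be kept coarser than the accuracy of the fit if it is to discard irrelevant information. Rounding achieves this at the optimal order in total variation, and Gaussian noise achieves it with the optimal constant in information. No penalty added to SDR-COT, or to any other method, can improve on these bounds.

Leakage is a demanding criterion, because it counts every attribute that could be read from the code. An unrounded continuous estimate may converge strongly and still have $\Lambda=1$. Our lower bounds therefore do not exclude faster rates in weaker distances between $\sigma$-algebras.

Some questions are left open. We have not determined the correct power of the logarithm in Theorem~\ref{thm:wass}, the exact constant for $\beta\leq1$, or the trade-off for $p=1$. Corollary~\ref{cor:cot} takes a rate for the flow-matching loss as an input, and such a rate remains to be verified for trained networks. Theorems~\ref{thm:frontier}, \ref{thm:adapt} and~\ref{thm:exact} need no input of this kind.

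\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aimoldin, A., Chen, Y., Mussabayeva, A. and Liu, X. (2026). Detecting a shift is not enough: exact minimax limits of linear representation repair. arXiv:2610.08069.
\item Angel, O. and Spinka, Y. (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.
\item Choi, C. F., Tang, Y. and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.
\item Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51.
\item Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. \emph{FOCS}.
\item Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. \emph{Ann. Statist.} 24.
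\item Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21.
\item Hopkins, M., Impagliazzo, R. and Ye, C. (2025). Approximate replicability in learning. arXiv:2510.20200.
\item Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. \emph{STOC}.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Kud\=o, H. (1974). A note on the strong convergence of $\sigma$-algebras. \emph{Ann. Probab.} 2.
\item Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. \emph{Ann. Statist.} 41.
\item Li, B. and Song, J. (2017). Nonlinear sufficient dimension reduction for functional data. \emph{Ann. Statist.} 45.
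\item McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.
\item Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34.
\item Shamir, O., Sabato, S. and Tishby, N. (2010). Learning and generalization with the information bottleneck. \emph{Theoret. Comput. Sci.} 411.
\item Tishby, N., Pereira, F. C. and Bialek, W. (1999). The information bottleneck method. \emph{Allerton Conference}.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Xu, S., Yu, Z. and Huang, J. (2025). On conditional stochastic interpolation for generative nonlinear sufficient dimension reduction. arXiv:2512.18971.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.
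\item Zeng, K. A. and Bura, E. (2026). Learning sufficient low-dimensional structures through conditional optimal transport. arXiv:2607.18861.
\end{list}}

\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Let $\ol\varphi(X)=\E[\varphi(X)\mid\G]$. For bounded $F$, the variable $\ol q_XF$ is $\G$-measurable. Hence
\[
\E\bigl|\E[(\varphi-\ol\varphi)(X)\mid Z]\bigr|=\sup_{|F|\leq1}\int(\varphi-\ol\varphi)(q_xF-\ol q_xF)\,d\eta\leq4\|\varphi\|_\infty\Lambda .
\]
Now consider the integrable functions $u$ with $\inf_F\E|u(X)-F(Z_n)|\to0$. This class contains every $m_{f_j}$, because $\Delta\to0$. It is closed under Lipschitz functions of finitely many members and under $L^1$ limits. The variables $m_{f_j}(X)$ generate $\G$, so the class contains $\ol\varphi$. Therefore $\E[\ol\varphi(X)\mid Z_n]\to\ol\varphi(X)$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
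Let $h$ be the side of the cubes. Take an orthonormal basis of the polynomials of degree less than $\beta$ on the unit cube, with first element $1$. Transfer it affinely to the cube containing $x$, extend it by zero, and call the resulting vector $\mathbf b$. The matrix $G=(nh^p)^{-1}\sum_i\mathbf b(X_i)\mathbf b(X_i)^T$ has a mean with spectrum in $[1/2,2]$. Let $H_x$ be the event that the spectrum of $G$ lies in $[1/4,3]$. Chebyshev's inequality gives $P(H_x^c)\leq C/(nh^p)\leq Cr_n^2$.

On $H_x$, fit the values $f(Y_i)$ in this cube by least squares; otherwise set $\wh m_f=0$ on it. On $H_x$, the fitted value is a linear combination of at most $3nh^p$ responses, with weights $O((nh^p)^{-1})$ that reproduce polynomials. It is therefore bounded. Given the design, its bias is $O(h^\beta)$ by Taylor's theorem, and its centred part is sub-Gaussian with scale $O(r_n)$ by Hoeffding's lemma. The moment bounds follow, using $e^u-1\leq ue^u$ and Cauchy--Schwarz for the last one.
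\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:channel}]
Write $I=I(T;T+\xi)$. The left-hand side is at most $b^2$, so we may assume that $I\leq b^2$. Translate $T$ so that $U=[T]_b$ has mean zero. For an independent copy $T'$, Pinsker's inequality gives $\E\,\TV(\mathcal N(T,1),\mathcal N(T',1))\leq2b$. Hence $\E\min\{|T-t_0|,1\}\leq Cb$ for some $t_0$. Two thirds of the mass of $T$ then lies within $3Cb$ of $t_0$, and $\E U=0$ forces $|t_0|\leq(3C+1)b$. It follows that $\E\min\{|T|,1\}=O(b)$.

Let $M=b^{-1/4}$ and $V=[T+\xi]_M$. Then $|UV|\leq b^{3/4}$ and
\[
\E V^2\leq1+M^2\,\E\min\{|T|,1\}=1+o(1).
\]
The function $t\mapsto\E[t+\xi]_M$ is odd and increasing, with derivative $1-o(1)$ on $[-b,b]$. Thus $\E[UV]\geq(1-o(1))\E U^2$. Apply \eqref{eq:dv} to the joint law of $(T,T+\xi)$ and the product of its marginals, with $\psi=UV$. This gives
\[
I\geq\E[UV]-\tfrac12(1+o(1))\,\E U^2\,\E V^2\geq\bigl(\tfrac12-o(1)\bigr)\E U^2 .\qedhere
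\]
\end{proof}

\end{document}
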